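# A short proof of the law of the iterated logarithm for the integrated squared deviation of a kernel density estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f_{n,K}$ be a kernel estimator of a density $f\in L_p(\mathbb R)$, $p>2$, with window sizes of order $n^{-\delta}$ that are constant on suitable blocks. Giné and Mason proved a law of the iterated logarithm (LIL) for $\|f_{n,K}-\mathrm Ef_{n,K}\|_2^2$, centred at its mean, for integrable kernels of bounded variation and $0<\delta<1/3$. We give an elementary proof, which covers all kernels in $L_1\cap L_2$ and all $0<\delta<1$. It rests on a fourth-moment computation and on Lindeberg's replacement method, run up to a stopping time. A separate argument shows that, for integrable kernels of bounded variation and the same window sizes, $f\in L_2$ suffices. This answers a question of Giné and Mason.

*Keywords:* kernel density estimator; law of the iterated logarithm; Lindeberg's method; martingale

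## 1. Introduction

Hall (1984) obtained the central limit theorem for the integrated squared error of a kernel density estimator by regarding its main part as a martingale. The corresponding LIL is due to Giné and Mason (2004, Theorem 5.1), who took another route. They restrict the domain of integration, pass to a Gaussian chaos by the Komlós–Major–Tusnády approximation, and diagonalize the chaos. They control the remainders by the Giné–Latała–Zinn exponential inequality, decoupling and Montgomery-Smith's maximal inequality. We know of no other proof. Lu (2012) follows the same route for wavelet estimators, and uses martingales for a separate Berry–Esseen bound. The purpose of this note is to derive the LIL from Hall's martingale with none of these tools.

Let $X,X_1,X_2,\dots$ be independent real random variables with density $f$, and let $\|\cdot\|_r$ be the norm of $L_r(\mathbb R)$. Our hypotheses on the density, the kernel $K$ and the window sizes $h_n>0$ are

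$$f\in L_p\quad\text{for some }p>2,\tag{1.1}$$

$$K\in L_1\cap L_2,\qquad \int K(x)\,\mathrm dx=1,\tag{1.2}$$

$$h_n\asymp n^{-\delta}\quad\text{for some }\delta\in(0,1),\tag{1.3}$$

where $\asymp$ means that the ratio stays bounded away from $0$ and $\infty$. We also require that, for some increasing positive sequence $\lambda_k$ with $\lambda_{k+1}/\lambda_k\to1$ and $\log\log\lambda_k/\log k\to1$,

$$h_n\text{ is constant on each block }I_k:=[\lambda_k,\lambda_{k+1})\cap\mathbb N.\tag{1.4}$$

Giné and Mason assume in addition that $K$ has bounded variation, that $h_n$ is monotone and that $\delta<1/3$. An integrable function of bounded variation is bounded, hence in $L_2$, so their hypotheses imply ours.

Put

$$f_{n,K}(t)=\frac1{nh_n}\sum_{i=1}^nK\Big(\frac{t-X_i}{h_n}\Big),\qquad J_n=\|f_{n,K}-\mathrm Ef_{n,K}\|_2^2-\mathrm E\|f_{n,K}-\mathrm Ef_{n,K}\|_2^2,$$

$$\phi(u)=\int K(w+u)K(w)\,\mathrm dw,\qquad \sigma^2=2\|f\|_2^2\|\phi\|_2^2,\qquad \ell_n=\sqrt{2\log\log n}.$$

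The function $\phi$ is even, bounded and integrable, with integral $1$, so $0<\sigma<\infty$. We shall prove that (1.1)–(1.4) imply

$$\limsup_{n\to\infty}\ \pm\frac{n\sqrt{h_n}}{\sigma\ell_n}J_n=1\quad\text{a.s.}\tag{1.5}$$

Two observations make the proof short. First, the Borel–Cantelli lemmas are applied only along sequences that grow faster than $\exp\sqrt k$. An error $O(n^{-\eta})$ in a probability is therefore harmless, however small $\eta>0$ is, and fourth moments give this accuracy. Second, Lindeberg's telescoping sum can be stopped at a first passage time. One computation then yields both a lower tail bound and a maximal inequality with the exact Gaussian exponent, so the oscillation within blocks never has to be estimated.

The ingredients are classical. The martingale, the function $G$ of Section 2 and the moment estimates in Proposition 3.2 come from Hall (1984). Deriving moderate deviations from Lindeberg's method with a smooth cut-off is the idea of Pinsky (1969), which Giné and Mason apply to their Gaussian chaos. For Lindeberg's method for martingales see Bolthausen (1982), and also Röllin (2017, Theorem 2.5), who compares each conditional variance with its mean as we do. The first passage argument is that of Lévy's inequality. The Borel–Cantelli scheme is the usual one, also used by Giné and Mason.

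We now reduce $J_n$ to a $U$-statistic. For a bounded measurable function $g$ on $\mathbb R^2$, not necessarily symmetric, abbreviate $\mathrm Eg^r(X_1,X_2)$ to $\mathrm Eg^r$, and set

$$\pi g(x,y)=g(x,y)-\mathrm Eg(x,X)-\mathrm Eg(X,y)+\mathrm Eg,\qquad U_n(g)=\sum_{1\le i<j\le n}g(X_i,X_j).$$

The function $H=\pi g$ is *canonical*: $\mathrm EH(x,X)=\mathrm EH(X,y)=0$ for all $x,y$. For a function $w$ on $\mathbb R$ write $w_h(t)=h^{-1/2}w(t/h)$, so that $\|w_h\|_r=h^{1/r-1/2}\|w\|_r$. Hölder's inequality gives

$$\sup_x\mathrm E|\phi_h(x-X)|\le\|f\|_r\|\phi\|_{r/(r-1)}\,h^{1/2-1/r},\qquad r\ge2.\tag{1.6}$$

Let

$$g_n(x,y)=\phi_{h_n}(y-x),\qquad H_n=\pi g_n.\tag{1.7}$$

Since $\int K((t-x)/h)K((t-y)/h)\,\mathrm dt=h^{3/2}\phi_h(y-x)$, expanding the square gives

$$n\sqrt{h_n}\,\|f_{n,K}-\mathrm Ef_{n,K}\|_2^2=\frac1n\sum_{i,j=1}^nH_n(X_i,X_j).$$

On the diagonal, $H_n(x,x)$ is a constant minus $2\mathrm E\phi_{h_n}(x-X)$. Thus (1.6) with $r=2$ gives the deterministic bound

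$$\Big|n\sqrt{h_n}\,J_n-\frac2nU_n(H_n)\Big|\le4\|f\|_2\|\phi\|_2.\tag{1.8}$$

Section 2 estimates the moments of $H_n$, Section 3 proves the tail bounds, and Section 4 completes the proof of (1.5). Section 5, on which that proof does not depend, replaces (1.1) by $f\in L_2$ when $K$ has bounded variation. The letter $C$ denotes finite non-random constants that do not depend on the sample size.

## 2. Moment computations

For a bounded measurable $g$, set

$$\rho(g)=\sup_x\mathrm E|g(x,X)|\cdot\sup_y\mathrm E|g(X,y)|.$$

Apart from their constancy on blocks, all we shall use about the functions $g_n$ is that, for some $\eta>0$,

$$\mathrm Eg_n^2\to\sigma^2/2,\qquad n^{-1}\|g_n\|_\infty^2+\rho(g_n)=O(n^{-2\eta}).\tag{2.1}$$

**Lemma 2.1.** *Under (1.1)–(1.3), the functions $g_n$ in (1.7) satisfy (2.1).*

*Proof.* A change of variables gives

$$\mathrm Eg_n^2=\int\phi^2(u)\int f(x)f(x+h_nu)\,\mathrm dx\,\mathrm du.$$

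The inner integral is at most $\|f\|_2^2$, and tends to $\|f\|_2^2$ because translation is continuous in $L_2$. Dominated convergence gives the limit. Also $\|g_n\|_\infty^2\le C/h_n$, and $\rho(g_n)\le Ch_n^{1-2/p}$ by (1.6). Now use (1.3). □

For a bounded canonical $H$ with $\mathrm EH^2>0$, define

$$G(x,y)=\mathrm E[H(x,X)H(y,X)],\qquad \beta_n(H)=\frac{(n^{-1}\mathrm EH^4+\mathrm EG^2)^{1/2}}{\mathrm EH^2}.$$

**Lemma 2.2.** *If $g_n$ are any bounded measurable functions satisfying (2.1), and $H_n=\pi g_n$, then*

$$\mathrm EH_n^2\to\sigma^2/2,\qquad\beta_n(H_n)=O(n^{-\eta}).\tag{2.2}$$

*Proof.* Drop the index $n$, and let $\rho_1,\rho_2$ be the two factors of $\rho(g)$. Since $\mathrm E|g|\le\min(\rho_1,\rho_2)$, each of the three terms of $H-g$ has second moment at most $\rho(g)$. This tends to $0$, which proves the limit. Next,

$$\mathrm EH^4\le16\|g\|_\infty^2\,\mathrm EH^2.$$

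To bound $G$ we use Schur's test. Fix $x$ and put $\psi(y)=\mathrm E[H(x,X)g(y,X)]$. Since $\mathrm EH(x,X)=0$, we have $G(x,y)=\psi(y)-\mathrm E\psi(X_1)$. By Cauchy–Schwarz,

$$\psi^2(y)\le\rho_1\,\mathrm E\big[H^2(x,X)\,|g(y,X)|\big].$$

Hence $\mathrm EG^2(x,X_1)\le\mathrm E\psi^2(X_1)\le\rho_1\rho_2\,\mathrm EH^2(x,X)$. Integrating in $x$ gives $\mathrm EG^2\le\rho(g)\mathrm EH^2$. The bound on $\beta_n(H_n)$ now follows from (2.1). □

## 3. Moderate deviations and a maximal inequality

Let $\Psi(x)=\Pr\{Z\ge x\}$, where $Z$ is standard normal. The constants $C$ in this section are universal.

**Lemma 3.1.** *Let $\xi_1,\dots,\xi_n$ be bounded martingale differences for a filtration $(\mathcal F_m)_{m=0}^n$, with $\sum_m\mathrm E\xi_m^2=1$. Put*

$$S_m=\sum_{i\le m}\xi_i,\qquad v_m=\mathrm E(\xi_m^2\mid\mathcal F_{m-1}),\qquad\Delta=\sum_{m=1}^n\big(\mathrm E|v_m-\mathrm Ev_m|+\mathrm E|\xi_m|^3\big).$$

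*Then, for all real $x$,*

$$\Pr\{S_n\ge x\}\ge\Psi(x+1)-C\Delta,\qquad\Pr\Big\{\max_{1\le m\le n}S_m\ge x\Big\}\le2\Psi(x-1)+C\Delta.$$

*Proof.* Take independent variables $\gamma_m\sim N(0,\mathrm Ev_m)$, independent of $\mathcal F_n$, and put $T_m=\sum_{m<i\le n}\gamma_i$. Then $T_0$ is standard normal and $T_n=0$. Fix a smooth function $\chi$ with $1_{[1,\infty)}\le\chi\le1_{[0,\infty)}$, and let $u$ be any translate of $\chi$. For every stopping time $\tau\le n$,

$$u(S_\tau+T_\tau)-u(T_0)=\sum_{m=1}^n1_{\{\tau\ge m\}}\big[u(Y_m+\xi_m)-u(Y_m+\gamma_m)\big],\qquad Y_m:=S_{m-1}+T_m.$$

Condition the $m$th term on $\mathcal F_{m-1}$ and $T_m$. This fixes $Y_m$ and the indicator. The variables $\xi_m$ and $\gamma_m$ have conditional means $0$ and conditional second moments $v_m$ and $\mathrm Ev_m$. By Taylor's formula at $Y_m$, the expectation of the $m$th term is therefore at most

$$\tfrac12\|u''\|_\infty\mathrm E|v_m-\mathrm Ev_m|+\tfrac16\|u'''\|_\infty\big(\mathrm E|\xi_m|^3+\mathrm E|\gamma_m|^3\big)$$

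in absolute value. Since $\mathrm E|\gamma_m|^3\le2(\mathrm E\xi_m^2)^{3/2}\le2\mathrm E|\xi_m|^3$, we obtain

$$|\mathrm Eu(S_\tau+T_\tau)-\mathrm Eu(T_0)|\le C\Delta.\tag{3.1}$$

The first inequality follows on taking $\tau=n$ and $u=\chi(\cdot-x)$.

For the second, take $u=\chi(\cdot-x+1)$. Let $\tau$ be the first $m\ge1$ with $S_m\ge x$, or $n$ if there is none. Given $\mathcal F_n$, the variable $T_\tau$ is symmetric, so it is non-negative with probability at least $1/2$. Hence, by (3.1),

$$\tfrac12\Pr\Big\{\max_{1\le m\le n}S_m\ge x\Big\}\le\Pr\{S_\tau+T_\tau\ge x\}\le\mathrm Eu(S_\tau+T_\tau)\le\Psi(x-1)+C\Delta.\qquad\square$$

If $H$ is canonical, the summands of $U_n(H)$ are orthogonal. Its variance is thus $s_n^2(H):=\binom n2\mathrm EH^2$.

**Proposition 3.2.** *Let $H$ be bounded and canonical, with $\mathrm EH^2>0$. For all $n\ge2$ and all real $x$,*

$$\Pr\{U_n(H)\ge xs_n(H)\}\ge\Psi(x+1)-C\beta_n(H),\tag{3.2}$$

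$$\Pr\Big\{\max_{1\le m\le n}U_m(H)\ge xs_n(H)\Big\}\le2\Psi(x-1)+C\beta_n(H).\tag{3.3}$$

*Proof.* By homogeneity, assume $\mathrm EH^2=1$. Write $\beta=\beta_n(H)$ and $s=s_n(H)$, so that $s\ge n/2$. The increments $d_m=\sum_{i<m}H(X_i,X_m)$ of $U_m(H)$ are martingale differences for the natural filtration $(\mathcal F_m)$ of the sample.

Given $X_m$, the variable $d_m$ is a sum of $m-1$ centred i.i.d. variables. So $\mathrm Ed_m^2\le n$ and $\mathrm Ed_m^4\le3n^2\mathrm EH^4\le3n^3\beta^2$. By Cauchy–Schwarz, $\mathrm E|d_m|^3\le\sqrt3\,n^2\beta$.

Next,

$$\mathrm E(d_m^2\mid\mathcal F_{m-1})=\sum_{i<m}G(X_i,X_i)+2\sum_{i<j<m}G(X_i,X_j).$$

The terms on the right are uncorrelated because $G$ is canonical, and $\mathrm EG^2(X_1,X_1)\le\mathrm EH^4$ by Jensen's inequality. The variance of the right side is therefore at most $n\mathrm EH^4+2n^2\mathrm EG^2\le2n^2\beta^2$.

Lemma 3.1 now applies to $\xi_m=d_m/s$, with

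$$\Delta\le n\Big(\frac{\sqrt2\,n\beta}{s^2}+\frac{\sqrt3\,n^2\beta}{s^3}\Big)\le20\beta.\qquad\square$$

## 4. The LIL for the integrated squared deviation

**Theorem 4.1.** *If $f$, $K$ and $h_n$ satisfy (1.1)–(1.4), then, for each choice of sign,*

$$\limsup_{n\to\infty}\ \pm\frac{n\sqrt{h_n}}{\sqrt{2\sigma^2\log\log n}}\,J_n=1\quad\text{a.s.}$$

By (1.8) and Lemma 2.1, the theorem is a consequence of the following proposition.

**Proposition 4.2.** *Let $g_n$ be bounded measurable functions on $\mathbb R^2$ that satisfy (2.1) and do not vary with $n$ within each block $I_k$ of (1.4). Then, with $H_n=\pi g_n$,*

$$\limsup_{n\to\infty}\ \pm\frac{2U_n(H_n)}{\sigma n\ell_n}=1\quad\text{a.s.}$$

*Proof.* The hypotheses also hold for $-g_n$, so we treat only the plus sign. Recall that $\log\Psi(x)\sim-x^2/2$ as $x\to\infty$. Thus, whenever $\log\log t_k\sim\log k$ and $c>0$,

$$\Psi(c\ell_{t_k}\pm1)=k^{-c^2+o(1)},\qquad t_k^{-\eta}=O(k^{-2}).\tag{4.1}$$

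(i) *The lower bound.* For $k\ge2$, let $r_k=(k!)^2$, $m_k=r_k-r_{k-1}$ and

$$V_k=\sum_{r_{k-1}<i<j\le r_k}H_{r_k}(X_i,X_j).$$

The $V_k$ are independent, and $V_k$ has the law of $U_{m_k}(H_{r_k})$. Since $m_k\sim r_k$, (2.2) gives $s_{m_k}(H_{r_k})\sim\sigma r_k/2$ and $\beta_{m_k}(H_{r_k})=O(r_k^{-\eta})$. Also $\log\log r_k\sim\log k$. By (3.2) and (4.1),

$$\Pr\{V_k\ge c\,\ell_{r_k}s_{m_k}(H_{r_k})\}\ge k^{-c^2+o(1)}-O(k^{-2}).$$

For $0<c<1$ these probabilities have infinite sum. The second Borel–Cantelli lemma gives $\limsup_k2V_k/(\sigma r_k\ell_{r_k})\ge1$ a.s.

The difference $R_k=U_{r_k}(H_{r_k})-V_k$ consists of at most $r_{k-1}r_k=r_k^2/k^2$ orthogonal terms with bounded second moments. Hence $\mathrm E\sum_k(R_k/r_k)^2<\infty$, and $R_k/r_k\to0$ a.s. This proves the lower bound.

(ii) *The upper bound.* Consider only those $k$ for which $I_k$ is non-empty, and let $n_k=\max I_k$. Then $\log\log n_k\sim\log k$. By (3.3), (2.2) and (4.1),

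$$\Pr\Big\{\max_{m\le n_k}U_m(H_{n_k})\ge c\,\ell_{n_k}s_{n_k}(H_{n_k})\Big\}\le k^{-c^2+o(1)}+O(k^{-2}).$$

For $c>1$ this is summable. So, almost surely, for all large $k$ and all $n\in I_k$,

$$U_n(H_n)=U_n(H_{n_k})<c\,\ell_{n_k}s_{n_k}(H_{n_k})=(c+o(1))\,\sigma n\ell_n/2.$$

The last equality holds uniformly in $n\in I_k$, by (2.2) and $\lambda_{k+1}/\lambda_k\to1$. Letting $c\downarrow1$ along a sequence proves the proposition, and with it Theorem 4.1. □

## 5. Remarks on square integrable densities

Giné and Mason (2004, Section 1) ask whether their theorem holds when $f$ is only square integrable. It does.

**Theorem 5.1.** *Assume that $f\in L_2$, that (1.2)–(1.4) hold, and that $K$ has finite total variation $\|K\|_{\mathrm v}$. Then (1.5) holds.*

Proposition 4.2 will handle the observations at which $f$ is not too large. For the others we use the inequalities of Young and Doob and four further standard results.

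* Rosenthal (1970): if $\zeta_i$ are centred and i.i.d. and $r\ge2$, then $\mathrm E|\sum_{i\le m}\zeta_i|^r\le C_r[(m\mathrm E\zeta_1^2)^{r/2}+m\mathrm E|\zeta_1|^r]$.
* Efron–Stein (Boucheron *et al.* 2013, Theorem 3.1): if $Q$ and $Q^{(i)}$ are square integrable functions of $X_1,\dots,X_N$, and $Q^{(i)}$ does not depend on $X_i$, then $\operatorname{var}Q\le\sum_i\mathrm E(Q-Q^{(i)})^2$.
* Freedman (1975): if a martingale $S_m$ starts at $0$, has increments bounded in absolute value by $a$, and has conditional variances summing to at most $v$, then $\Pr\{\max_m|S_m|\ge x\}\le2\exp(-x^2/(2v+2ax))$ for $x>0$.
* Hardy and Littlewood (1930): if $f\in L_2$, then $f^*(t)=\sup_{r>0}r^{-1}\int_{t-r}^t|f(x)|\,\mathrm dx$ is in $L_2$.

Let $P$ be the law of $X$ and put $\nu_m=\sum_{i\le m}(\delta_{X_i}-P)$, where $\delta_x$ is the unit mass at $x$.

**Lemma 5.2.** *Under the hypotheses of Theorem 5.1 there is a constant $B$ such that, almost surely, for all large $n$ and all $m\le n$,*

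$$\|\phi_{h_n}*\nu_m\|_4\le Bn^{1/2},\qquad\|\phi_{h_n}*\nu_m\|_\infty\le Bn^{3/4}.\tag{5.1}$$

*Proof.* Let $\kappa(t)=\mathrm e^{-t}1_{\{t>0\}}$. For $j\ge1$ put $N=2^j$ and $b=N^{-\delta}$, so that $1/b\le N$. Suppressing the dependence on $j$, set

$$D_m=\kappa_b*\nu_m,\qquad Q_m=\|D_m\|_4^4,\qquad F=b^{-1/2}\kappa_b*f.$$

Note that $F$ is a probability density with $\|F\|_2\le\|f\|_2$.

(i) *Reduction to $Q_m$.* Let $N/2<n\le N$ and $h=h_n$, so that $h\asymp b$ uniformly. Comparing Fourier transforms shows that $K_h=\kappa_b*\mu$ a.e., where $\mu=b^{-1/2}K_h(t)\,\mathrm dt+b^{1/2}\,\mathrm dK_h$. The total variation of $\mu$ is at most

$$(h/b)^{1/2}\|K\|_1+(b/h)^{1/2}\|K\|_{\mathrm v}\le C.$$

Hence $\|K_h*\nu_m\|_4\le CQ_m^{1/4}$. Now $\phi_h$ is the convolution of $K_h$ with $h^{-1}K(-\,\cdot/h)$. The latter function has $L_1$ norm $\|K\|_1$ and $L_{4/3}$ norm $h^{-1/4}\|K\|_{4/3}\le Cn^{1/4}$. By Young's inequality, it suffices to prove that, almost surely,

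$$\max_{m\le N}Q_m\le CN^2\quad\text{for all large }j.\tag{5.2}$$

(ii) *The mean and variance of $Q_N$.* Write $D_m=\sum_{i\le m}\zeta_i$, with $\zeta_i=\kappa_b*(\delta_{X_i}-P)$. For $r\ge1$ we have $\kappa_b^r\le b^{(1-r)/2}\kappa_b$, and so

$$\|\zeta_i\|_r^r\le2^rb^{1-r/2},\qquad\mathrm E|\zeta_i(t)|^r\le2^rb^{1-r/2}F(t).$$

Rosenthal's inequality and $1/b\le N$ give

$$\mathrm ED_m^r(t)\le CN^{r/2}\big(F^{r/2}(t)+F(t)\big),\qquad m\le N,\quad r=4,6.$$

In particular, $\mathrm EQ_N\le CN^2$. From $|(y+z)^4-y^4|\le C(|y|^3|z|+z^4)$ and Cauchy–Schwarz,

$$(Q_N-Q_{N-1})^2\le C\|\zeta_N\|_1\int D_{N-1}^6|\zeta_N|\,\mathrm dt+C\|\zeta_N\|_4^8.$$

Here $D_{N-1}$ and $\zeta_N$ are independent. Since $Q_N$ is symmetric in the sample, the Efron–Stein inequality gives

$$\operatorname{var}Q_N\le N\,\mathrm E(Q_N-Q_{N-1})^2\le CN\Big(bN^3\int(F^4+F^2)\,\mathrm dt+b^{-2}\Big)\le CN^4b\,(\|F\|_4^4+1).$$

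(iii) *Summation over $j$.* By convexity, $(Q_m-\mathrm EQ_N)_+^2$, $m\le N$, is a submartingale. Doob's inequality yields

$$\Pr\Big\{\max_{m\le N}Q_m\ge\mathrm EQ_N+N^2\Big\}\le Cb\,(\|F\|_4^4+1).\tag{5.3}$$

An exponential density is a mixture of uniform densities on intervals $(0,r)$, so $F\le f^*$. Also $F\le b^{-1/2}\|f\|_2$ by Cauchy–Schwarz. Since $b=2^{-j\delta}$ is geometric in $j$, splitting the sum at $b=f^*(t)^{-2}$ gives

$$\sum_jbF^4(t)\le\sum_j\min\big(bf^*(t)^4,\ \|f\|_2^4/b\big)\le Cf^*(t)^2.$$

The right side is integrable. So the bounds (5.3) are summable in $j$, and (5.2) follows. □

*Proof of Theorem 5.1.* Inequality (1.8) and the limit $\mathrm Eg_n^2\to\sigma^2/2$ used only $f\in L_2$. Let $A_n=\{f>h_n^{-1/4}\}$ and $\varepsilon_n=\|f1_{A_n}\|_2$, so that $\varepsilon_n\to0$. Split

$$g_n=g_n'+g_n'',\qquad g_n''(x,y)=g_n(x,y)1_{A_n}(y).$$

Both parts depend on $n$ only through $h_n$. We have

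$$\mathrm Eg_n^2-\mathrm E(g_n')^2=\int_{A_n}(\phi_{h_n}^2*f)\,f\,\mathrm dy\le\|\phi\|_2^2\|f\|_2\,\varepsilon_n\to0.$$

The first factor of $\rho(g_n')$ is at most $h_n^{-1/4}\|\phi_{h_n}\|_1=h_n^{1/4}\|\phi\|_1$, and the second is bounded by (1.6) with $r=2$. Also $\|g_n'\|_\infty^2\le C/h_n$. So $g_n'$ satisfies (2.1), and Proposition 4.2 applies to it. It remains to show that

$$U_n(\pi g_n'')=o(n\ell_n)\quad\text{a.s.}\tag{5.4}$$

Take $n=n_k=\max I_k$. The increments of the martingale $U_m(\pi g_n'')$, $m\le n$, are

$$d_m=w_m(X_m)-\int w_mf\,\mathrm dy,\qquad w_m=1_{A_n}\cdot(\phi_{h_n}*\nu_{m-1}).$$

Let $\tilde d_m=d_m$ if both bounds in (5.1) hold for $\nu_{m-1}$, and $\tilde d_m=0$ otherwise. These are again martingale differences, and $|\tilde d_m|\le2Bn^{3/4}$. Their conditional variances are at most $B^2n\varepsilon_n$, because $\int w_m^2f\le\|w_m\|_4^2\,\varepsilon_n$. For $\theta>0$, Freedman's inequality gives

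$$\Pr\Big\{\max_{m\le n}\Big|\sum_{i\le m}\tilde d_i\Big|\ge\theta n\ell_n\Big\}\le2\exp\Big(-\frac{\theta^2\ell_n^2}{2B^2\varepsilon_n+4B\theta n^{-1/4}\ell_n}\Big).$$

The denominator tends to $0$ and $\ell_{n_k}^2\sim2\log k$, so this is summable in $k$. By Lemma 5.2, almost surely $\tilde d_m=d_m$ for all $m\le n_k$ once $k$ is large. Hence $\max_{m\le n_k}|U_m(\pi g_{n_k}'')|=o(n_k\ell_{n_k})$ a.s. Together with (1.4) and $\lambda_{k+1}/\lambda_k\to1$, this proves (5.4). □
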